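\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\rk}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LO}{\mathrm{LO}}
\title{Facial reduction in Banach spaces:\\ transfinite descent to the joint supporting subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In finite dimensions, bilateral facial reduction finds the joint supporting subspace (JSS) of two convex sets by cutting repeatedly with separating functionals. In infinite dimensions there may be no functional to cut with. We show that functionals which separate up to a bounded error are always enough. They drive a transfinite descent through the separating flats that ends at the JSS, for any two intersecting closed convex sets in any Banach space, with no assumption of interior points or compactness. One step suffices for all pairs exactly when the space is reflexive. Separable sets need at most $\omega_1$ steps, and every non-reflexive space contains a pair that needs exactly $\omega_1$ and whose JSS is not Borel. It follows that linear programs in $\ell^1$ and semidefinite programs in the trace class have no complete system of Borel infeasibility certificates.

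We also determine the exact reach of the classical reduction by separating functionals. It succeeds if and only if the finest separating preorder has no infinite chain of ever larger orders of magnitude. Its length obeys a min--max theorem: it is at least a countable ordinal $\alpha$ exactly when the lexicographic cube $[0,1]^\alpha$ embeds affinely in the difference of the two sets. Every countable ordinal is the length for some linear program in $\ell^2$.
\end{abstract}

\section{Introduction}

Facial reduction removes constraint qualifications from finite-dimensional convex optimization. When two convex sets $C,D$ meet only along their boundaries, a separating functional confines their intersection to a hyperplane, and the argument is repeated inside that hyperplane. The process ends at the joint supporting subspace (JSS), where the qualification conditions of convex analysis hold~\cite{scott1}. Scott~\cite{scott2} showed that the JSS makes sense in every vector space, as the least of the \emph{separating flats}: the kernels of the maps into ordered vector spaces that separate $C$ from $D$. The reduction itself is obtained there only in finite dimensions, with the remark that interiority conditions could serve instead.

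The sets for which an infinite-dimensional theory is most wanted have no interior points~\cite{weis}, and for them the reduction can fail at its first step. Let $e\in\ell^2$ be a unit vector with positive coordinates, and take
\begin{equation}\label{eq:example}
C=\ell^2_+,\qquad D=\R e .
\end{equation}
The JSS is the proper subspace $\{x\mid \sup_n |x_n|/e_n<\infty\}$. Yet no non-zero functional separates the two sets, because positive functionals on $\ell^2$ are continuous and only the zero one vanishes at $e$.

Is there a facial reduction that works for all closed convex sets in a Banach space, and how long must it run? The example suggests how to proceed. The functionals $x\mapsto x_n/e_n$ are non-negative on $C$ and at most $1$ on the unit ball of $D$. They separate up to a bounded error, and the JSS is the set on which they stay bounded. We take this as the reduction step. The supremum of the almost separating functionals is a complete norm on the smaller flat. This norm has new continuous functionals, so the step can be repeated.

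We obtain three results.
\begin{itemize}
\item \emph{A complete reduction.} The descent reaches the JSS for every intersecting pair of closed convex sets in every Banach space (Theorem~\ref{thm:descent}). It gives a test for feasibility and an attained Fenchel dual, both free of qualification conditions.
\item \emph{A dichotomy for its length.} In a separable Banach space, one step always suffices if the space is reflexive, and otherwise the worst case is exactly $\omega_1$ (Theorem~\ref{thm:length}). The second case is not a defect of our procedure. The JSS can fail to be Borel, so no countable sequence of Borel cuts reaches it. The same example shows that Ramana's exact duality~\cite{ramana} has no Borel analogue in the trace class (Corollary~\ref{cor:nogo}).
\item \emph{The reach of the classical reduction.} Reduction by exactly separating functionals is governed by the infinitesimals of the preorder $\cone(C-D)$. We characterize when it succeeds (Theorem~\ref{thm:alternative}) and prove a min--max formula for its ordinal length (Theorem~\ref{thm:minmax}). We also characterize when the total preorders that expose faces~\cite{gorokhovik} can be taken Borel (Theorem~\ref{thm:borel}).
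\end{itemize}

Section~\ref{sec:almost} treats the new reduction and Section~\ref{sec:exact} the classical one. The consequences for convex programs are collected in Section~\ref{sec:applications}.

\subsection{Prior works}

Facial reduction is due to Borwein and Wolkowicz~\cite{bw}, for constraints with finite-dimensional range. Its length is the singularity degree of Sturm~\cite{sturm}; see~\cite{dw} for a survey. The bilateral form is from~\cite{scott1,lll}. Its description as a descent through separating flats, which we follow, is from~\cite{scott2}. Finite sequences of primal directions, related to our chains of infinitesimals, appear in the study of weak infeasibility~\cite{liupataki}.

Mart\'inez-Legaz~\cite{ml} characterized faces in finite dimensions by lexicographic maps. Gorokhovik~\cite{gorokhovik} extended this to all vector spaces using total preorders. These come from Zorn's lemma, and their levels need not be well ordered, so they do not in general describe a reduction procedure. Kanovei~\cite{kanovei} characterized the Borel partial orders that have Borel linear extensions, with no linear structure present.

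In Banach spaces, the standard qualification conditions are those of Robinson~\cite{robinson} and Attouch and Brezis~\cite{ab}. They rest on the series argument of the open mapping theorem, isolated by Jameson~\cite{jameson}, and so does our stopping criterion. Without qualification, Thibault~\cite{thibault} obtained limiting multiplier rules, with sequences in reflexive spaces and nets in general. The one-step case of our descent is close to these rules in spirit. L\'eonard~\cite{leonard} obtained multipliers by choosing norms adapted to the problem.

The closest antecedents of our transfinite sequence of norms are the approximations of Saint Raymond~\cite{sr} and Solecki~\cite{solecki} to a subspace or subgroup that carries a finer Polish topology. There the target is Borel and the length is countable; both properties can fail for the JSS. Ostrovskii~\cite{ostrovskii} found a related role for reflexivity in iterated weak$^*$ sequential closures of convex sets. Kaufman~\cite{kaufman} showed that a separable non-reflexive space can be renormed so that its norm-attaining functionals form a non-Borel set. This already implies that feasibility of general convex programs is not Borel in such spaces. Our example adds the statements about generated faces, the JSS and the length of the reduction.

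\section{Notation}

Throughout, $X$ is a real Banach space with closed unit ball $B$, and $\N=\{1,2,\dots\}$. Functionals are linear and real-valued, and are continuous only when we say so. Unless stated otherwise, $C,D\subseteq X$ are closed convex sets with a common point, which we take as the origin. We set
\[
S:=(C\cap B)-(D\cap B),\qquad P:=\cone(C-D)=\cone(S),\qquad T:=\lin(P)=P\cap -P .
\]
We write $x\le y$ when $y-x\in P$, and $x<y$ when $y-x\in P\setminus T$. This is the finest preorder separating $C$ from $D$. Inequalities between sets are read elementwise.

The subspace $T$ is the JSS, and $C\cap T$ and $D\cap T$ are the faces of $C$ and $D$ generated by $C\cap D$~\cite[Section 5]{scott2}. A subspace $E$ is a \emph{separating flat} when $E\cap P$ is a face of $P$, that is,
\[
a,b\in P,\quad a+b\in E\quad\Longrightarrow\quad a,b\in E .
\]
By~\cite[Sections 3 and 4]{scott2}, these are the kernels of the separating oriented maps. A separating flat contains $T$ and satisfies $S\cap E=(C\cap B\cap E)-(D\cap B\cap E)$.

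The \emph{lexicographic product} of a well-ordered family of functionals $(\psi_\xi)_{\xi<\alpha}$ is the map $x\mapsto(\psi_\xi(x))_{\xi<\alpha}$ into $\R^\alpha$, ordered by the first differing coordinate. It separates $C$ from $D$ when it is non-negative on $P$.

\subsection{Convex series and ranks}

A bounded set $Q\ni0$ is \emph{$\sigma$-convex} when $\sum_n\lambda_nq_n\in Q$ for all $q_n\in Q$ and $\lambda_n\ge0$ with $\sum_n\lambda_n\le1$. The sets $C\cap B$ and $D\cap B$ are $\sigma$-convex because they are closed. Hence $S$ is $\sigma$-convex, although it need not be closed.

A relation $\lhd$ is \emph{well founded} when there is no infinite sequence with $w_{n+1}\lhd w_n$ for all $n$. It then defines the ordinals $\rk(w):=\sup\{\rk(w')+1\mid w'\lhd w\}$. Let $\LO\subseteq 2^{\N\times\N}$ be the compact space of strict linear orders on $\N$. We use four published facts.
\begin{enumerate}
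\item[(F1)] The ranks of an analytic well-founded relation on a Polish space are bounded by a countable ordinal~\cite[Theorem 31.1]{kechris}.
\item[(F2)] An analytic subset of a Polish space with analytic complement is Borel~\cite[Theorem 14.11]{kechris}.
\item[(F3)] The well-orders do not form a Borel subset of $\LO$~\cite[Sections 27 and 32]{kechris}.
\item[(F4)] If $X$ is not reflexive, there are a bounded basic sequence $(x_n)$ in $X$ and $x^*\in X^*$ with $x^*(x_n)=1$ for all $n$~\cite{singer,pelczynski}.
\end{enumerate}

\section{Reduction by almost separating functionals}\label{sec:almost}

We say that a functional $\psi$ on a subspace $E$ \emph{almost separates} $C$ from $D$ when $\psi(S\cap E)\ge-1$. For a separating flat this reads
\[
\psi(D\cap B\cap E)\le\psi(C\cap B\cap E)+1,
\]
which compares a supremum over a face of $D$ with an infimum over a face of $C$. It requires no knowledge of $C\cap D$ beyond the base point.

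\subsection{The descent}

\begin{definition}[The descent]
Let $E_0:=X$, with $\|x\|_0:=\|x\|/2$. Once $(E_\eta,\|\cdot\|_\eta)$ is defined, let $\Psi_\eta$ be the set of continuous functionals on it that almost separate $C$ from $D$. For an ordinal $\xi>0$ and $x\in\bigcap_{\eta<\xi}E_\eta$, set
\[
\|x\|_\xi:=\sup\{|\psi(x)|\mid \eta<\xi,\ \psi\in\Psi_\eta\},
\]
and let $E_\xi$ be the set of those $x$ for which this is finite.
\end{definition}

Since $S\subseteq2B$, the set $\Psi_0$ contains the ball of radius $1/2$ of $X^*$. The norms therefore increase with $\xi$, while the subspaces decrease. If $\psi\in E_\xi^*$ is non-negative on $P\cap E_\xi$, then all its positive multiples lie in $\Psi_\xi$, so $E_{\xi+1}\subseteq\ker\psi$. Each step thus includes every classical step by a continuous functional.

In the language of~\cite{scott2}, the space $E_{\xi+1}$ is the kernel of the separating oriented map
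\[
E_\xi\to\R^{\Psi_\xi}/\ell^\infty(\Psi_\xi),\qquad x\mapsto[(\psi(x))_{\psi\in\Psi_\xi}],
\]
whose codomain is ordered by the classes of families that are bounded below.

\begin{theorem}[Facial reduction in Banach spaces]\label{thm:descent}
Every $E_\xi$ is a separating flat of $C$ and $D$, and is complete for $\|\cdot\|_\xi$. For each $\xi$, the following are equivalent.
\begin{enumerate}
\item $E_\xi=T$.
\item $E_{\xi+1}=E_\xi$.
\item $\Psi_\xi$ is bounded in $E_\xi^*$.
\item $S\cap E_\xi$ is a neighbourhood of the origin in $E_\xi$.
\end{enumerate}
These statements hold for some ordinal $\xi$.
\end{theorem}

The equivalence of points 1 and 2 says that the descent cannot stall above the JSS. Point 4 is Robinson's qualification condition inside the current flat. At every stage, then, either the qualification condition holds, or a sequence of almost separating functionals is unbounded at some point and removes it. The proof uses one lemma.

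\begin{lemma}[Approximation by differences]\label{lem:approx}
If $\lambda,\varepsilon>0$ and $\|y\|_{\xi+1}\le\lambda$, then there is $y'\in E_\xi$ with $y-y'\in\lambda S$ and $\|y'\|_\xi\le\varepsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Otherwise $y$ lies outside the closure in $E_\xi$ of the convex set $\lambda S\cap E_\xi$, which contains $0$. The Hahn--Banach theorem gives $\psi\in E_\xi^*$ with $\psi(y)<-\lambda\le\psi(\lambda S\cap E_\xi)$. Then $\psi\in\Psi_\xi$, so $\|y\|_{\xi+1}>\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
We prove the first sentence by induction, the case $\xi=0$ being clear. Let $a,b\in P$ with $a+b\in E_\xi$, and choose $\lambda>0$ with $a,b\in\lambda S$. By induction $a,b\in E_\eta$ for all $\eta<\xi$. For $\psi\in\Psi_\eta$ we have
\[
-\lambda\le\psi(a)=\psi(a+b)-\psi(b)\le\|a+b\|_\xi+\lambda .
\]
Hence $a$, and with it $b$, lies in $E_\xi$. So $E_\xi$ is a separating flat.

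A Cauchy sequence $(z_n)$ in $E_\xi$ converges in each $E_\eta$ with $\eta<\xi$, always to its limit $z$ in $X$. Thus $\psi(z_n)\to\psi(z)$ for every $\psi\in\bigcup_{\eta<\xi}\Psi_\eta$, and the Cauchy property makes this convergence uniform in $\psi$. So $z\in E_\xi$ and $\|z_n-z\|_\xi\to0$.

$1\implies2$: We have $T\subseteq E_{\xi+1}\subseteq E_\xi$.

$2\implies3$: This is the uniform boundedness principle in $E_\xi$.

$3\implies4$: There is $M\ge1$ with $\|\cdot\|_{\xi+1}\le M\|\cdot\|_\xi$ on $E_\xi$. Let $\|y_1\|_\xi\le1/(2M)$. Repeated use of Lemma~\ref{lem:approx} gives $y_2,y_3,\dots$ with
\[
\|y_k\|_\xi\le2^{-k}/M,\qquad y_k-y_{k+1}\in2^{-k}S .
\]
Since $y_k\to0$ in $X$, we get $y_1=\sum_k(y_k-y_{k+1})\in S$ by $\sigma$-convexity.

$4\implies1$: The subspace $E_\xi$ lies in $P$, hence in $T$.

Finally, the sets $E_\xi$ cannot decrease strictly along all the ordinals, so point 2 holds for some $\xi$.
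\end{proof}

\begin{remark}[Closedness is needed]
In $\ell^2$, let $D=\{0\}$, and let $C$ consist of $0$ and the finitely supported vectors whose last non-zero coordinate is positive. Then $T=\{0\}$. A finitely supported $z$ with $\|z\|<1$ is moved into $S$ by adding any small positive multiple of a later basis vector. So $\psi(z)\ge-1$ for every almost separating $\psi$ defined on the finitely supported vectors. By induction, every $E_\xi$ contains all these vectors.
\end{remark}

\subsection{The length of the descent}

Let $\len(C,D)$ be the least $\xi$ with $E_\xi=T$.

\begin{theorem}[One step or $\omega_1$ steps]\label{thm:length}
\leavevmode
\begin{enumerate}
\item If $S$ is closed, and in particular if $X$ is reflexive, then $\len(C,D)\le1$.
\item If $C$ and $D$ are separable, then $\len(C,D)\le\omega_1$. If moreover $T$ is Borel, then $\len(C,D)$ is countable.
\item If $X$ is not reflexive, it contains a separable bounded closed convex set $C\ni0$ and a separable closed subspace $D$ with $\len(C,D)=\omega_1$. For this pair, neither $T$ nor the generated face $C\cap T$ is Borel.
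\end{enumerate}
\end{theorem}

Points 1 and 3 characterize reflexivity. Point 1 also covers weak$^*$ closed sets in a dual space, for which $S$ is weak$^*$ compact. The proof of the lower bound in point 3 does not use the continuity of the functionals, so admitting discontinuous ones would not lower it. That point rests on a single pair of convex sets that encodes all countable linear orders.

\begin{proposition}[A pair that encodes linear orders]\label{prop:code}
If $X$ is not reflexive, there are a separable closed convex set $C$ with $0\in C\subseteq B$, a separable closed subspace $D$, and vectors $b_{R,q}\in S$ for $R\in\LO$ and $q\in\N$, such that:
\begin{enumerate}
\item $\frac1n b_{R,p}-b_{R,q}\in S$ whenever $p\mathrel{R}q$ and $n\in\N$.
\item $b_{R,q}\notin T$ if and only if the $R$-predecessors of $q$ are well ordered by $R$.
\item For some $y\in D$, the map $R\mapsto y+b_{R,1}$ is continuous from $\LO$ into $C$.
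\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
Take $(x_n)$ and $x^*$ from (F4), scaled so that $\|x_n\|\le1/2$. Put $y_j:=x_{2j}$, and let $D$ be the closed span of the $y_j$. Let $(O_m)_{m\in\N}$ list the compact open subsets of $\LO\times\N$. For a finite signed Borel measure $\mu$ on $\LO\times\N$, set
\[
\Phi\mu:=\sum_m2^{-m-1}\mu(O_m)\,x_{2m+1}.
\]
The map $\Phi$ is linear and bounded for the total variation norm. If $\Phi\mu\in D$, then $\mu(O_m)=0$ for every $m$, so $\mu=0$.

Let $(p_j,q_j,n_j)_{j\in\N}$ list $\N^3$. For a probability measure $\nu$ on $\LO$, set
\[
\theta_j(\nu):=\tfrac1{n_j}\,\nu\otimes\delta_{p_j}-\nu|_{\{R\,\mid\,p_j\mathrel{R}q_j\}}\otimes\delta_{q_j}.
\]
The set $\{R\mid p_j\mathrel{R}q_j\}$ is clopen, so $\nu\mapsto\Phi\theta_j(\nu)$ is affine and continuous from the weak$^*$ topology to the norm topology. Its range $M_j$ is therefore compact and convex. All the $M_j$ lie in the compact convex set
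\[
Q:=\Bigl\{\sum_mt_mx_{2m+1}\Bigm| |t_m|\le2^{-m}\Bigr\}\subseteq\tfrac12B .
\]
Define
\[
C:=\Bigl\{\sum_ja_j(y_j+z_j)\Bigm| a_j\ge0,\ \sum_ja_j\le1,\ z_j\in M_j\Bigr\}.
\]
This set is convex and separable, and $0\in C\subseteq B$.

We show that $C$ is closed. Suppose $\sum_ja_j^l(y_j+z_j^l)\to c$ as $l\to\infty$. Pass to a subsequence along which $a_j^l\to a_j$ and $z_j^l\to z_j\in M_j$ for each $j$, and along which $\sum_ja_j^lz_j^l\in Q$ converges. Then $\sum_ja_j^ly_j$ converges in $D$. Its limit is $\sum_ja_jy_j$, because the coordinate functionals of a basis are continuous. Applying $x^*$ gives $\sum_ja_j^l\to\sum_ja_j$. For non-negative sequences, this and coordinatewise convergence imply $a^l\to a$ in $\ell^1$. Hence $c=\sum_ja_j(y_j+z_j)\in C$.

Let $b_{R,q}:=\Phi\delta_{(R,q)}$. Each $M_j$ lies in $S$, since $z=(y_j+z)-y_j$. Taking $\nu=\delta_R$ with the triple $(q,q,1)$ shows that $b_{R,q}\in S$. The triple $(p,q,n)$ gives point 1. The triple $(1,1,1)$, with index $j$, gives point 3 with $y=y_j$.

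It remains to prove point 2. Suppose first that there is a sequence $r_0=q,r_1,r_2,\dots$ with $r_{i+1}\mathrel{R}r_i$ for all $i$. By point 1 and $\sigma$-convexity,
\[
-b_{R,q}=\sum_{i\ge0}2^{-i}\bigl(\tfrac12b_{R,r_{i+1}}-b_{R,r_i}\bigr)\in2S,
\]
so $b_{R,q}\in T$.

Suppose next that the predecessors of $q$ are well ordered and that $b_{R,q}\in T$. Then $-\varepsilon b_{R,q}\in C-D$ for some $\varepsilon>0$. Since $\Phi\mu\in D$ forces $\mu=0$, there are summable weights $a_j\ge0$ and probability measures $\nu_j$ with
\begin{equation}\label{eq:atoms}
\sum_ja_j\theta_j(\nu_j)=-\varepsilon\,\delta_{(R,q)} .
\end{equation}
Call $j$ \emph{active} when $a_j\nu_j(\{R\})>0$. Only active terms put mass on $\{R\}\times\N$. An active term puts positive mass on $(R,p_j)$. Within $\{R\}\times\N$ it puts negative mass only on $(R,q_j)$, and only if $p_j\mathrel{R}q_j$. The total mass at $(R,q)$ is negative, so some active $j$ has $p_j\mathrel{R}q$. Choose such a $j$ with $p_j$ least for $R$. Then $(R,p_j)$ receives positive mass and no negative mass, which contradicts~\eqref{eq:atoms}.
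\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
Point 1. Lemma~\ref{lem:approx} with $\xi=0$ gives $E_1\subseteq\cone(\overline S)$. If $S$ is closed, then $E_1\subseteq P$, so $E_1=T$. In a reflexive space $S$ is weakly compact, hence closed.

Point 2. Let $X_0$ be the closed span of $C\cup D$. It is separable, it contains $E_1$ by the preceding inclusion, and $S$ is an analytic subset of it. On $X_0\times X_0\times\mathbb Z$, define an analytic relation by letting $(y',z',k')\lhd(y,z,k)$ when
\[
k'=k+1,\qquad y-y',\ z-z'\in2^{-k}S,\qquad \|y'\|_0,\ \|z'\|_0\le2^{-k-1}.
\]
Let $A\subseteq X_0\setminus T$ be analytic. Let $W$ be the analytic set of triples reached by finitely many descending steps, possibly none, from a triple $(x,-x,k)$ with $x\in A$. An infinite descending sequence from $(x,-x,k)$ would telescope to $\pm x\in2^{1-k}S$, which is impossible for $x\notin T$. So $\lhd$ is well founded on $W$. By (F1), all its ranks are smaller than some countable ordinal $\alpha\ge1$.

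We claim that a triple $(y,z,k)\in W$ with $\|y\|_\xi,\|z\|_\xi\le2^{-k}$ has rank at least $\xi$. Indeed, for each $\eta<\xi$, Lemma~\ref{lem:approx} gives $(y',z',k+1)\lhd(y,z,k)$ with $\|y'\|_\eta,\|z'\|_\eta\le2^{-k-1}$. By induction, this triple has rank at least $\eta$, which proves the claim.

If $x\in A\cap E_\alpha$, the claim applies to $(x,-x,k)$ for sufficiently negative $k$, a contradiction. Thus $A\cap E_\alpha=\varnothing$. Taking for $A$ each singleton in turn gives $E_{\omega_1}=T$. If $T$ is Borel, taking $A=X_0\setminus T$ gives $E_\alpha=T$.

Point 3. Take the pair of Proposition~\ref{prop:code} and a well-order $R\in\LO$. We show by induction on $\xi$ that $b_{R,q}\in E_\xi$ whenever the position of $q$ in $R$ is at least $\xi$. Let $\eta<\xi$, and let $p$ have position $\eta$. Both $b_{R,p}$ and $b_{R,q}$ lie in $E_\eta$. For every $\psi\in\Psi_\eta$ and every $n$,
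\[
\psi(b_{R,q})\ge-1,\qquad \tfrac1n\psi(b_{R,p})-\psi(b_{R,q})\ge-1 .
\]
Hence $|\psi(b_{R,q})|\le1$. This bound does not depend on $\eta$ or $\psi$, so $b_{R,q}\in E_\xi$.

Every countable ordinal is a position in some well-order $R\in\LO$, and then $b_{R,q}\notin T$. So the length is uncountable, and by point 2 it equals $\omega_1$.

Finally, $D\subseteq T$. Restrict the continuous map $R\mapsto y+b_{R,1}\in C$ to the orders whose greatest element is $1$, which form a copy of $\LO$. It lands outside $T$ exactly at the well-orders. By (F3), neither $C\cap T$ nor $T$ is Borel.
\end{proof}

\section{Reduction by separating functionals}\label{sec:exact}

We now turn to the classical procedure. We give it as much power as possible, by letting each step use all separating functionals at once, continuous or not.

\begin{definition}[Singularity degree]
Let $P_0:=P$, take intersections at limit ordinals, and set
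\[
P_{\xi+1}:=\{x\in P_\xi\mid\psi(x)=0\text{ for every functional $\psi$ on $X$ with }\psi(P_\xi)\ge0\}.
\]
The \emph{singularity degree} $\sd(C,D)$ is the least $\xi$ with $P_\xi=T$. If there is none, we set $\sd(C,D):=\infty$, which exceeds every ordinal.
\end{definition}

Each $P_\xi$ is a face of $P$, and the faces of the two sets at stage $\xi$ are $C\cap P_\xi$ and $D\cap(-P_\xi)$. In finite dimensions one functional performs a whole step, and we recover the usual singularity degree.

For $x,b\in P$, we say that $x$ is \emph{infinitesimal} with respect to $b$, written $x\ll b$, when $nx\le b$ for all $n\in\N$. This relation is unchanged when either vector is multiplied by a positive scalar.

\subsection{Separation without interior points}

\begin{theorem}[Characterization of successful reduction]\label{thm:alternative}
The following are equivalent.
\begin{enumerate}
\item $\sd(C,D)<\infty$.
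\item $T$ is the kernel of a lexicographic product of functionals that separates $C$ from $D$.
\item There is no infinite chain $0<x_1\ll x_2\ll x_3\ll\cdots$.
\end{enumerate}
If they hold, the sets are separable and $T$ is Borel, then $\sd(C,D)$ is countable.
\end{theorem}

Point 2 is the conclusion of the finite-dimensional reduction theorem of~\cite[Section 6.3]{scott2}. Point 3 refers only to the preorder, and is automatic in finite dimensions because the terms of such a chain are linearly independent. With $D=\{0\}$, the theorem decides which faces generated by a point have a well-ordered lexicographic description. The last assertion applies in every separable reflexive space, where $T=\bigcup_nn(S\cap-S)$ is a countable union of closed sets.

The next lemma replaces the interior point that separation usually requires. Its summation device is the classical one behind the continuity of positive functionals.

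\begin{lemma}[Functionals or infinitesimals]\label{lem:separation}
Let $F$ be a face of $P$ such that $Q:=S\cap F$ is $\sigma$-convex. For each $x\in F$, exactly one of the following holds.
\begin{enumerate}
\item Some functional $\psi$ has $\psi(F)\ge0$ and $\psi(x)>0$.
\item $x\ll b$ for some $b\in F$.
\end{enumerate}
Moreover, if $\psi(F)\ge0$, then $\psi$ is bounded on $Q$ and $Q\cap\ker\psi$ is $\sigma$-convex.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:separation}]
If $x\ll b\in F$, then $b-nx\in F$ for all $n$, because $F$ is a face. This excludes point 1.

Since $F=\cone(Q)$, the formula
\[
\pi(z):=\inf\{\lambda>0\mid z\le\lambda b\text{ for some }b\in Q\}
\]
defines a finite sublinear function on $F-F$, which vanishes on $-F$. If $\pi(x)>0$, the Hahn--Banach theorem gives a functional $\psi\le\pi$ with $\psi(x)=\pi(x)$. Any linear extension of $\psi$ to $X$ satisfies point 1. If $\pi(x)=0$, choose $b_n\in Q$ with $x\le4^{-n}b_n$, and put $b:=\sum_n2^{-n}b_n\in Q$. Omitting one term of this series leaves an element of $Q$, so $b\ge2^{-n}b_n\ge2^nx$ for all $n$. This is point 2.

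Now let $\psi(F)\ge0$. If there were $b_n\in Q$ with $\psi(b_n)\ge4^n$, the same series would have $\psi(b)\ge2^n$ for all $n$. So $\psi\le M$ on $Q$ for some $M$. For a convex series $\sum_n\lambda_nq_n$ of points of $Q\cap\ker\psi$, we then have
\[
0\le\psi\Bigl(\sum_n\lambda_nq_n\Bigr)=\psi\Bigl(\sum_{n>m}\lambda_nq_n\Bigr)\le M\sum_{n>m}\lambda_n ,
\]
and the right side tends to $0$ as $m\to\infty$.
\end{proof}

Intersections of $\sigma$-convex sets are $\sigma$-convex. By induction, the lemma therefore applies to every $P_\xi$, and
\begin{equation}\label{eq:derivation}
P_{\xi+1}=\{x\in P_\xi\mid x\ll b\text{ for some }b\in P_\xi\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:alternative}]
$1\implies2$: Well-order the functionals used at each step, and concatenate the steps. The resulting product is non-negative on $P$ and vanishes on $T$, and its kernel meets $P$ only in $T$. Append a well-ordered family of functionals whose common kernel is $T$.

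$2\implies1$: Let the product be $(\psi_\xi)_{\xi<\alpha}$. If the earlier functionals vanish on $P_\xi$, then $\psi_\xi(P_\xi)\ge0$, so $\psi_\xi$ vanishes on $P_{\xi+1}$. By induction $P_\alpha\subseteq T$.

$1\implies3$: By~\eqref{eq:derivation} and induction, an infinite chain would lie in every $P_\xi$.

$3\implies1$: If $\sd(C,D)=\infty$, then $P_{\xi+1}=P_\xi\ne T$ for some $\xi$. Start from any $x_1\in P_\xi\setminus T$ and apply~\eqref{eq:derivation} repeatedly.

For the last assertion, let $b\lhd x$ mean that $x,b\in P\setminus T$ and $x\ll b$. This relation is analytic, and it is well founded by point 3. By~\eqref{eq:derivation}, every point of $P_\xi\setminus T$ has rank at least $\xi$. Now apply (F1).
\end{proof}

\subsection{A min--max theorem for the singularity degree}

\begin{theorem}[Characterization of the singularity degree]\label{thm:minmax}
For a countable ordinal $\alpha$, the following are equivalent.
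\begin{enumerate}
\item $\sd(C,D)\ge\alpha$.
\item There are vectors $b_\xi>0$, for $\xi<\alpha$, such that $b_\eta\ll b_\xi$ whenever $\xi<\eta$.
\item There is an affine map $h:[0,1]^\alpha\to C-D$ such that $h(a)<h(a')$ whenever $a$ precedes $a'$ lexicographically.
\end{enumerate}
\end{theorem}

When the degree is countable, the least number of reduction steps thus equals the greatest length of a descending chain of infinitesimals, and both are attained. Formula~\eqref{eq:derivation} alone produces only a tree of finite chains. We merge its branches into one chain with the next lemma.

\begin{lemma}[Summing infinitesimals]\label{lem:sum}
Let $(x_k)$ be a countable family in $S$, and let $\mathcal B\subseteq P$ be countable. There are weights $c_k>0$ with $\sum_kc_k\le1$ such that
\[
\sum_{k\,:\,x_k\ll b}c_kx_k\ll b\qquad\text{for every }b\in\mathcal B .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
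Index the family and the set $\mathcal B=\{b_i\}$ by positive integers. Choose $\lambda_k\ge1$ such that $b_i-x_k\in\lambda_kS$ for each $i\le k$ with $x_k\ll b_i$. Put $c_k:=2^{-k}/\lambda_k$.

Fix $i$ and $n$, and let all sums run over those $k$ with $x_k\ll b_i$. For $m\ge i$, $\sigma$-convexity gives $\sum_{k\ge m}c_k(b_i-x_k)\in P$. So for large $m$,
\[
n\sum_{k\ge m}c_kx_k\le n\Bigl(\sum_{k\ge m}c_k\Bigr)b_i\le\tfrac12b_i .
\]
The finitely many remaining terms are infinitesimal with respect to $b_i$, so also $n\sum_{k<m}c_kx_k\le\frac12b_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minmax}]
$1\implies2$: Pick a point of $S\cap P_\xi\setminus T$ for each $\xi<\alpha$. Adding witnesses for~\eqref{eq:derivation} in countably many rounds gives a countable set $W\subseteq S$ with two properties, for every $\xi<\alpha$:
\begin{itemize}
\item $W$ meets $P_\xi\setminus T$;
\item each $w\in W\cap P_{\xi+1}$ satisfies $w\ll w'$ for some $w'\in W\cap P_\xi$.
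\end{itemize}
We take each $b_\xi$ to be a convex series in which every point of $W\cap P_\xi$ has a positive weight. Whatever the weights, $b_\xi$ dominates a positive multiple of each of these points. So $b_\xi>0$, and $w\ll b_\xi$ for all $w\in W\cap P_{\xi+1}$.

Choose the weights by recursion. At stage $\eta$, every point of $W\cap P_\eta$ is infinitesimal with respect to every earlier $b_\xi$. Apply Lemma~\ref{lem:sum} to the family $W\cap P_\eta$ and to $\mathcal B=\{b_\xi\mid\xi<\eta\}$. The resulting series $b_\eta$ satisfies $b_\eta\ll b_\xi$ for all $\xi<\eta$.

$2\implies1$: By~\eqref{eq:derivation} and induction on $\xi$, we have $b_\eta\in P_\xi$ for all $\eta\ge\xi$. Hence $P_\xi\ne T$ for all $\xi<\alpha$.

$2\implies3$: Scale the $b_\xi$ into $S$, and apply Lemma~\ref{lem:sum} with these vectors in both roles. This gives weights with $r_\xi:=\sum_{\eta>\xi}c_\eta b_\eta\ll b_\xi$ for every $\xi$. Define $h(a):=\sum_\xi a_\xi c_\xi b_\xi\in S$. Suppose $a$ and $a'$ first differ at $\xi$, with $t:=c_\xi(a'_\xi-a_\xi)>0$. Then
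\[
h(a')-h(a)=tb_\xi-r_\xi+\sum_{\eta>\xi}(1+a'_\eta-a_\eta)c_\eta b_\eta\ \ge\ \tfrac t2\,b_\xi\ >\ 0 .
\]

$3\implies2$: Let $e_\xi$ be the unit vectors of the cube, and put $b_\xi:=h(e_\xi)-h(0)>0$. For $\xi<\eta$ and $n\in\N$, we have $h(e_\eta)<h(e_\xi/n)$, which gives $nb_\eta\le b_\xi$.
\end{proof}

The cube in point 3 also obstructs maps that are neither linear nor measurable.

\begin{corollary}[Nonlinear certificates are no shorter]\label{cor:nonlinear}
Let $\beta$ be a countable ordinal. If any map $u:C-D\to\R^\beta$ is strictly increasing from $<$ to the lexicographic order, then $\sd(C,D)\le\beta$.
\end{corollary}

We defer the proof to the appendix.

\subsection{Borel total preorders}

The preorders that expose faces in~\cite{scott2} are explicit, while the total preorders of~\cite{gorokhovik} come from Zorn's lemma. The next result says exactly when a Borel total preorder can do the same work. It holds for arbitrary convex sets $C,D\ni0$. In particular it applies to any face $D$ of any convex set $C$.

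\begin{theorem}[Characterization of Borel linearizability]\label{thm:borel}
For separable $X$, the following are equivalent.
\begin{enumerate}
\item There is a Borel total preorder $\preceq$ on $X$, not necessarily compatible with the vector operations, such that $x<y$ implies $x\prec y$.
\item There is a countable lexicographic product of continuous functionals that separates $C$ from $D$ and whose kernel meets $P$ exactly in $T$.
\end{enumerate}
\end{theorem}

For instance, by the discussion of~\eqref{eq:example}, the face of $\ell^2_+$ generated by $e$ is not the minimum set of any Borel compatible total preorder. Partial orders are thus necessary if faces are to have Borel descriptions.

\begin{proof}[Proof of Theorem~\ref{thm:borel}]
$2\implies1$: Pull back the lexicographic order.

$1\implies2$: Let $U_0:=X$. As long as $P\cap U_\xi$ is not dense in $U_\xi$, choose $\psi_\xi\in X^*$ that is non-negative on $P\cap U_\xi$ and non-zero on $U_\xi$, and set $U_{\xi+1}:=U_\xi\cap\ker\psi_\xi$. Take intersections at limits. By separability, this strictly decreasing sequence of closed sets stops at a countable stage. It ends at a closed subspace $U\supseteq T$ in which $P\cap U$ is dense. We must show that $P\cap U=T$.

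Suppose instead that $Q:=(P\cap U)\setminus T$ is non-empty. Then $Q$ is dense in $U$, because it contains a translate of $P\cap U$. The Borel set $\{(x,y)\in U^2\mid x\preceq y\}$ and its transpose cover $U^2$, so it is comeagre in some non-empty open set $O\subseteq U^2$. For $q,q'\in Q$, the relation $x\preceq y$ implies $x-q\prec y+q'$. Hence $\{(x,y)\in U^2\mid x\prec y\}$ is comeagre in each of the open sets $O+(-q,q')$. These cover $U^2$, so the set is comeagre in $U^2$. So is its transpose, which is disjoint from it. This contradicts Baire's theorem.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Feasibility and duality}

Homogenization removes the need for a common point.

\begin{corollary}[Qualification-free test for feasibility]\label{cor:farkas}
Let $C,D\subseteq X$ be non-empty closed convex sets, and let $K,G\subseteq X\times\R$ be the closures of $\cone(C\times\{1\})$ and $\cone(D\times\{1\})$. Then $C\cap D=\varnothing$ if and only if some flat in the descent of $(K,G)$ lies in $X\times\{0\}$.
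\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:farkas}]
By Theorem~\ref{thm:descent}, the condition says that $\lin(K-G)\subseteq X\times\{0\}$. It fails if $x\in C\cap D$, since then $(x,1)\in\lin(K-G)$. Conversely, let $C\cap D=\varnothing$. The slices of $K$ and $G$ at height $1$ are $C$ and $D$, so $K\cap G$ lies at height $0$. A vector of $\lin(K-G)$ has the form $k-g=g'-k'$ with $k,k'\in K$ and $g,g'\in G$. Then $k+k'=g+g'\in K\cap G$. Heights are non-negative, so all four vectors have height $0$.
\end{proof}

\begin{corollary}[Qualification-free Fenchel duality]\label{cor:fenchel}
Let $f,g:X\to\R\cup\{+\infty\}$ be convex and lower semicontinuous, both finite at $0$, with $\inf(f+g)>-\infty$. Let $E=E_\xi$ be the last space in the descent of $C:=\{f\le f(0)+1\}$ and $D:=\{g\le g(0)+1\}$. Then $E$ is the JSS of $\dom f$ and $\dom g$, and
\[
\inf_X(f+g)=\max_{\psi\in E^*}\Bigl[\inf_E(f+\psi)+\inf_E(g-\psi)\Bigr].
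\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:fenchel}]
By convexity $P=\cone(\dom f-\dom g)$. So $E=T$ is the JSS of the domains and contains their intersection, which gives the inequality $\ge$.

For the converse we use the standard perturbation argument in the space $E$. The function $v(z):=\inf\{f(x)+g(y)\mid x-y=z\}$ is convex on $E$ and finite at $0$. It is bounded above on $S\cap E$, which is a neighbourhood of $0$ by Theorem~\ref{thm:descent}. So $v$ has a subgradient $-\psi\in E^*$ at $0$. This means that $f(x)+\psi(x)+g(y)-\psi(y)\ge v(0)$ for all $x,y\in E$.
\end{proof}

\subsection{Limits of exact duality}

In finite dimensions, Farkas' lemma and Ramana's dual~\cite{ramana} certify every infeasible linear or semidefinite system by a point that satisfies an explicit condition. We show that even a much weaker kind of certificate is unavailable in the non-reflexive setting.

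\begin{corollary}[No Borel certificates of infeasibility]\label{cor:nogo}
There is a bounded operator $A:\ell^1\to\ell^2$ with the following property. For no standard Borel space $Z$ and Borel set $V\subseteq\ell^2\times Z$ is it true, for all $b\in\ell^2$, that
\[
\{x\ge0\mid Ax=b\}=\varnothing\iff(b,z)\in V\text{ for some }z\in Z .
\]
Here $x\ge0$ refers to the usual positive cone. The same holds with $\ell^1$ replaced by $L^1[0,1]$, or by the self-adjoint trace-class operators on $\ell^2$.
\end{corollary}

A point of $Z$ may encode countably many functionals and a countable ordinal. So the statement covers finite and sequential certificates, and iterated limits of any fixed countable depth, provided that checking them is a Borel condition.

\begin{proof}[Proof of Corollary~\ref{cor:nogo}]
Take the pair of Theorem~\ref{thm:length} point 3 in $X=\ell^1$. Since $T=\bigcup_nn\bigl((C-D)\cap(D-C)\bigr)$, the set $C-D$ is not Borel. By separability, we can write $C=\bigcap_m\{f_m\le r_m\}$ and $D=\bigcap_m\ker h_m$, with functionals $f_m,h_m$ of norm at most $1$ and $0\le r_m\le1$. On $(\ell^1)^3\cong\ell^1$, define
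\[
A(x',x'',u):=\Bigl(\bigl(2^{-m}f_m(x'-x'')+u_m\bigr)_m,\ \bigl(2^{-m}h_m(x'-x'')\bigr)_m\Bigr)\in\ell^2\times\ell^2\cong\ell^2 .
\]
Then $y\in C-D$ exactly when $\bigl((2^{-m}r_m)_m,(2^{-m}h_m(y))_m\bigr)\in A(\ell^1_+)$. This point depends continuously on $y$, so the analytic set $A(\ell^1_+)$ is not Borel. A set $V$ as in the statement would make its complement analytic, contradicting (F2).

For the other two spaces, compose $A$ with a bounded map that carries the positive cone onto $\ell^1_+$. Integration over a sequence of disjoint intervals serves for $L^1[0,1]$, and the diagonal serves for the trace class.
\end{proof}

\subsection{Linear programs of every countable degree}

A finite linear program has singularity degree at most one~\cite{dw}. In Hilbert space, the countability in Theorem~\ref{thm:alternative} is the only restriction on an ordinal degree.

\begin{theorem}[Every countable ordinal is a singularity degree]\label{thm:lp}
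For every countable ordinal $\alpha\ge1$, there is a closed subspace $L\subseteq\ell^2$ with $\ell^2_+\cap L=\{0\}$ and $\sd(\ell^2_+,L)=\alpha$.
\end{theorem}

In these examples each step uses one functional that is continuous on the span of the current face of $\ell^2_+$, exactly as in conic programming. By contrast, the descent of Section~\ref{sec:almost} finishes all of them in a single step.

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $J:=\alpha\times\N$ and $I:=J\times\{+,-\}$. The \emph{level} of an index is its first coordinate. We work in $X=\ell^2(I)$, with unit vectors $e_i$ and positive cone $C$. Let $X_\xi$ consist of the vectors supported on levels at least $\xi$, and put $C_\xi:=C\cap X_\xi$.

For each $\xi$ with $\xi+1<\alpha$, choose a map $n\mapsto\tau(\xi,n)$ onto the indices in $I$ of level greater than $\xi$, taking each value infinitely often. Choose $\delta_j>0$ with $\sum_{j\in J}\delta_j\le1/4$. For $j=(\xi,n)$, set
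\[
r_j:=e_{j,+}+\delta_j\bigl(e_{\tau(j)}-\tfrac1ne_{j,-}\bigr),
\]
omitting $e_{\tau(j)}$ if $\xi+1=\alpha$. The map $t\mapsto\sum_jt_jr_j$ on $\ell^2(J)$ is within distance $1/2$ of an isometry, so its range $L$ is closed. If $j$ has least level among the indices with $t_j\ne0$, then the coordinate $(j,+)$ of the sum equals $t_j$. Hence $L\cap X_\xi$ is the closed span of the $r_j$ of level at least $\xi$.

Each $P_\xi$ is a face of $P=C+L$ that contains $L$, so $P_\xi=(C\cap P_\xi)+L$. We show by induction that $C\cap P_\xi=C_\xi$ for $\xi\le\alpha$. The initial and limit stages are immediate, so assume the claim for some $\xi<\alpha$.

On $X_\xi$, consider the functional
\[
\psi_\xi(x):=\sum_{j=(\xi,n),\ n\in\N}\delta_j\Bigl(\frac{\delta_j}{n}\,x_{j,+}+x_{j,-}\Bigr).
\]
It vanishes on $L\cap X_\xi$, so it extends to a functional on $X$ that vanishes on $L$. It is non-negative on $C_\xi$, with zero set $C_{\xi+1}$ there. Hence $C\cap P_{\xi+1}\subseteq C_{\xi+1}$.

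Conversely, let $\psi(C_\xi+L)\ge0$. Then $\psi$ vanishes on $L$. It is positive on $X_\xi$, and so has a finite norm $M$ there. For $j=(\xi,n)$ with $\xi+1<\alpha$, the equation $\psi(r_j)=0$ gives $0\le\psi(e_{\tau(j)})\le M/n$. Each index of level greater than $\xi$ equals $\tau(\xi,n)$ for arbitrarily large $n$. So $\psi$ vanishes on $X_{\xi+1}$, and $C_{\xi+1}\subseteq P_{\xi+1}$.

It follows that $P_\alpha=L$. This face is a subspace, so it equals $T$, and $C\cap L=C_\alpha=\{0\}$. For $\xi<\alpha$ we have $C_\xi\ne\{0\}$, so $P_\xi\ne T$.
\end{proof}

\section{Conclusion}

We compared two ways of descending through the separating flats of a pair of closed convex sets. Separating functionals remove exactly the directions that are not infinitesimal. They finish when the orders of magnitude in $\cone(C-D)$ admit no infinite ascent, and they stall otherwise. Almost separating functionals always finish. Both facts come from one property, the $\sigma$-convexity of $S$, which takes the place of finite dimensionality and of interior points.

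\paragraph{Summary and outlook}
Facial reduction extends to all closed convex sets in Banach spaces. It costs one step in reflexive spaces, and $\omega_1$ steps in the worst separable case in every other space. The descent is a structural result and not a numerical method: after the first step the spaces $E_\xi$ may be non-separable, as in~\eqref{eq:example}, and their duals may be hard to describe. It remains to find the length for particular non-reflexive problems, such as marginal problems in $L^1$. We also leave open whether the equivalence of points 1 and 2 of Theorem~\ref{thm:minmax} holds for uncountable ordinals.

\appendix
\section{Appendix}

\begin{proof}[Proof of Corollary~\ref{cor:nonlinear}]
Suppose $\sd(C,D)\ge\beta+1$. Composing $u$ with the map of Theorem~\ref{thm:minmax} point 3 gives a map $F:[0,1]^{\beta+1}\to\R^\beta$ that is strictly increasing for the lexicographic orders. It is classical that no such map exists, and we include the argument.

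We choose numbers $a_\xi\in[0,1]$ for $\xi<\beta$ by recursion. Let $I_\xi$ be the set of points of the cube whose coordinates below $\xi$ are the chosen ones. We arrange that the coordinate $F_\xi$ is constant on $I_{\xi+1}$.

At stage $\xi$, all earlier coordinates of $F$ are constant on $I_\xi$, so $F_\xi$ is non-decreasing there. Split $I_\xi$ into uncountably many slices according to the value of coordinate $\xi$. The images of these slices under $F_\xi$ span real intervals with disjoint interiors. Only countably many of these intervals are non-degenerate, so $F_\xi$ is constant on some slice. Let $a_\xi$ be the value that defines this slice.

At the end, $F$ is constant on $I_\beta$. This set is a non-trivial segment, which contradicts strict monotonicity.
\end{proof}

\end{document}
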